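# Estimation from a Single Finite-Valued Stationary Trajectory Under Positive Missing-at-Random Mechanisms: Absolute Regularity Suffices and Geometric ρ-Mixing Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider one trajectory of a strictly stationary ergodic process with fully observed covariates and finite-valued responses. The responses are missing at random (MAR) in Rubin's sense, so the probability of the missingness pattern may depend on every observed value. The mechanism is unknown and may change with the sample size. It is further restricted only by positivity: given everything else, each response is recorded with probability at least $\pi_0\in(0,1)$. When the covariates are also finite-valued, we determine which of the five classical mixing conditions permit consistent estimation. Under absolute regularity, with no rate, a single multiscale likelihood procedure recovers all finite-dimensional distributions and, on average over time, the conditional laws of the missing values. In contrast, no estimator of the mean response is consistent for all geometrically $\rho$-mixing processes with one binary covariate and one binary response. The unavoidable error is of order $1-\pi_0$, as it is without MAR. For continuous covariates, even finite dependence is insufficient. Consistency is restored by a condition combining short memory with smoothness, which also yields consistent estimators of regression derivatives over known Hölder balls.

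**Keywords:** missing-at-random responses; stationarity; ergodicity; absolute regularity; strong mixing; ignorable likelihood; Haar wavelets

**MSC:** 62D10; 62G05; 62G20; 62M09; 60G10

## 1. Introduction

Statistical inference for time series rests on the fact that one long trajectory determines the law of the process. With complete data, ergodicity guarantees this. Mixing conditions enter only later, when rates and limit distributions are sought.

Bouzebda and Didi [1], extending the complete-data theory of [2], ask how much of this picture survives when responses are missing at random. They estimate derivatives of regression-type functionals by inverse probability weighting, and they replace mixing by ergodicity and conditional density stabilization. Their analysis is tied to the current covariate: both the propensity score and the conditional mean of the response given the past are functions of it alone.

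In a time series, however, the decision to record a value often depends on other recorded values. Rubin's definition [3], applied to the whole trajectory, permits arbitrary dependence of this kind. It is the usual justification for ignoring the mechanism in likelihood inference [4,5]. Robins and Gill [6] and Gill, van der Laan and Robins [7] showed that it includes mechanisms that no sequential procedure can generate.

For independent replicates of a vector of fixed dimension, likelihood methods are consistent under general MAR and positivity. Parametric results are given in [8], and recent nonparametric results in [9,10]. In that setting, identification comes from the complete cases. A single trajectory is one vector of growing dimension, and it provides no complete case. Classical treatments of single trajectories take the mask to be independent of the signal [11], or the observation channel to be known and memoryless [12]. We ask which dependence assumptions make MAR and positivity sufficient for consistent estimation.

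The first principal result is positive. One estimator is consistent for every finite-valued absolutely regular ($\beta$-mixing) process, uniformly over all MAR mechanisms with a given positivity constant. It uses no model for the process or for the mechanism. It also covers finite-valued responses driven by arbitrary ergodic covariates through positive Hölder transition probabilities.

The second principal result is negative. No estimator is consistent, under the same mechanisms, for all geometrically $\rho$-mixing processes with a binary covariate and a binary response. Geometric strong mixing is therefore insufficient as well. The two results settle the question for the $\psi$-, $\phi$-, $\beta$-, $\rho$- and $\alpha$-mixing classes of finite-valued processes.

Several ideas are borrowed. The positive proof is inspired by the incompatibility of rigidity and insertion tolerance for point processes [13], and it uses the stability of exponential weights [14]. The negative proof combines random coding as in Wyner [15], the MAR representation of an observed law [6,7], and a diagonal argument in the tradition of Adams and Nobel [16]. Examples separating $\rho$-mixing from absolute regularity were already known; see Bradley [17].

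The scope should be stated at the outset. Responses are finite-valued, no rate of convergence is claimed, and the mechanisms in the negative result are adversarial.

Section 2 defines the estimator. Section 3 states the assumptions and results, and Section 4 applies them to regression derivatives. Section 5 discusses limitations, and Section 6 contains the proofs.

### Notation

The symbol $X$ denotes the whole covariate sequence. For $I\subset\mathbb Z$, we write $Y_I=(Y_i)_{i\in I}$ and $I^c=\mathbb Z\setminus I$. The expression $\mathbb P(Y_I\mid\mathcal F)$ is the conditional mass function of $Y_I$ evaluated at its realized value.

## 2. Mathematical Background

### 2.1. Records and Mixing Coefficients

Let $(X_i,Y_i)_{i\in\mathbb Z}$ take values in $[0,1]^d\times\mathcal A$, where $\mathcal A$ has $a<\infty$ elements. We observe $X_{1:n}$ and the *record* $Z\in(\mathcal A\cup\{*\})^n$. Here $Z_i=Y_i$ if the response is recorded, and $Z_i=*$ otherwise.

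Write $z\preceq y$ if the word $y$ agrees with $z$ away from the stars. For a law $P$ on words, put
$$P(z)=\sum_{y\succeq z}P(y),$$
and let $P(\cdot\mid z)$ denote $P$ conditioned on $\{y:y\succeq z\}$.

Consider the parts of the process indexed by $i\le0$ and by $i>g$. The coefficient $\beta(g)$ is the total variation distance between their joint law and the product of their laws. The coefficient $\rho(g)$ is their maximal correlation. We use the standard facts that $\psi$-mixing implies $\phi$-mixing, that $\phi$-mixing implies $\beta$-mixing, that $\beta$-mixing implies ergodicity, and that $\alpha(g)\le\rho(g)/4$ [18].

### 2.2. A Multiscale Likelihood Estimator Under Missing Responses

For large $n$, put $J=\lfloor\frac16\log_2\log n\rfloor$ and $\mathcal L=\{2^{J+1},\dots,2^{2J}\}$. Every $\ell\in\mathcal L$ is at most $(\log n)^{1/3}$. Let $\mathrm{Av}_I$ denote the average over the intervals $I\subset[1,n]$ of length $\ell$. For any interval of length $\ell$, define the quantized covariates
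$$C_I=(\lfloor2^\ell X_i\rfloor)_{i\in I}.$$

Let $\mathcal Q_\ell$ be the set of kernels $Q(\cdot\mid c)$ from quantized covariates to $\mathcal A^\ell$ whose entries are positive multiples of $1/(2a^\ell)$. Rounding upwards shows that every kernel is bounded by twice some member of $\mathcal Q_\ell$. Moreover, $\log|\mathcal Q_\ell|=n^{o(1)}$ uniformly over $\mathcal L$. With $Q_I=Q(\cdot\mid C_I)$, define
$$\Lambda_\ell(Q)=\mathrm{Av}_I\log Q_I(Z_I),\qquad w_\ell(Q)=\frac{e^{\sqrt n\,\Lambda_\ell(Q)}}{\sum_{Q'\in\mathcal Q_\ell}e^{\sqrt n\,\Lambda_\ell(Q')}}.$$

Fix $k\ge1$, and let $B_i=[i,i+k-1]$ for $1\le i\le n-k+1$. The imputation law $\widehat q_i$ is the $B_i$-marginal of $Q_I(\cdot\mid Z_I)$, averaged over the following choices:

- $\ell$ is uniform on $\mathcal L$;
- $Q$ has law $w_\ell$;
- $I$ is uniform among the intervals of length $\ell$ with $B_i\subset I\subset[1,n]$.

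For a bounded measurable $\varphi$, we estimate $\mu(\varphi)=\mathbb E\varphi(X_{1:k},Y_{1:k})$ by
$$\widehat\mu_n(\varphi)=\frac1n\sum_i\sum_{s\in\mathcal A^k}\varphi(X_{B_i},s)\,\widehat q_i(s).$$

## 3. Assumptions and Main Results

The assumptions (M) concern the mechanism, and the assumptions (C) concern the complete process. Fix $\pi_0\in(0,1)$.

**(M.1)** Given the complete process, the record equals $z$ with probability $\kappa(z\mid X_{1:n})\mathbb 1\{z\preceq Y_{1:n}\}$. The function $\kappa\ge0$ is measurable, and $\sum_{z\preceq y}\kappa(z\mid x)=1$ for all $x$ and $y$.

**(M.2)** Whenever $z'$ is obtained from $z$ by replacing one star with a letter,
$$(1-\pi_0)\,\kappa(z'\mid x)\ge\pi_0\,\kappa(z\mid x).\tag{1}$$

A mechanism satisfying (M.1)–(M.2) is called *admissible*. Mechanisms for different $n$ need not be related. For an interval $I$, put
$$P_I=\mathbb P(Y_I=\cdot\mid C_I),\qquad R_I=\mathbb P(Y_I=\cdot\mid X,Y_{I^c}).$$

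**(C.1)** The process $(X_i,Y_i)$ is strictly stationary and ergodic.

**(C.2)** The ratios $R_I(Y_I)/P_I(Y_I)$, for $I=[1,\ell]$ and $\ell\ge1$, are bounded in probability.

### 3.1. Discussion and Interpretation of the Assumptions

Assumption (M.1) is the "everywhere MAR" condition of [4] for the whole trajectory. Assumption (M.2) says that each response is recorded with probability at least $\pi_0$, given the complete data and the rest of the pattern. Independent recording with a propensity score $\pi(X_i)\ge\pi_0$ is a special case. The one-site MAR condition of [1] does not by itself imply (M.1).

Assumption (C.2) limits what the outside of a block, together with the fine digits of its covariates, reveals about its responses.

**Proposition 1.** *Under (C.1), each of the following implies (C.2).*

*(i) The covariates take finitely many values, and $\beta(g)\to0$.*

*(ii) Given $X$, the responses form a Markov chain with transition probabilities $\Pi(X_i;Y_{i-1},\cdot)$ that are bounded away from zero and Hölder continuous in $X_i$.*

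Part (ii) imposes no mixing on the covariates.

### 3.2. Consistency and Impossibility Results

**Theorem 1.** *Assume (C.1)–(C.2), and fix $k\ge1$. Uniformly over admissible mechanisms,*
$$\frac1n\sum_i\mathbb E\big\|\widehat q_i-\mathbb P(Y_{B_i}=\cdot\mid X,Z)\big\|_1\longrightarrow0.\tag{2}$$
*With the same uniformity, $\mathbb E|\widehat\mu_n(\varphi)-\mu(\varphi)|\to0$ for every bounded measurable $\varphi$.*

**Theorem 2.** *Let $\mathcal A=\{-1,1\}$ and $\varepsilon_0=(1-\pi_0)/1400$. Consider either of the following classes of stationary processes:*

*(i) the $X_i$ are independent fair bits, and the joint process satisfies $\rho(g)=O(2^{-g/17})$;*

*(ii) the $X_i$ are independent and uniform on $[0,1]$, and the joint process is finitely dependent.*

*For every sequence of estimators $T_n=T_n(X_{1:n},Z)$, there are a process in the class and a sequence of admissible mechanisms for which*
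$$\limsup_{n\to\infty}\mathbb P\big(|T_n-\mathbb EY_0|>\varepsilon_0\big)>0.$$

The implied constant in (i) and the range of dependence in (ii) may depend on the process.

**Corollary 1.** *Consider stationary processes whose covariate and response take values in fixed finite sets, each with at least two elements. An estimator of the law of $Y_0$ that is consistent under all admissible mechanisms exists for the $\psi$-, $\phi$- and $\beta$-mixing classes. None exists for the $\rho$- or $\alpha$-mixing classes, even with geometric decay.*

**Remark 1.** Under positivity alone, the number of missing responses is dominated by a binomial variable with parameters $n$ and $1-\pi_0$. For $\pm1$ responses, replacing each missing value by zero therefore gives an asymptotic error of at most $1-\pi_0$. Over the classes of Theorem 2, MAR improves this bound by at most a numerical factor.

## 4. Application to the Regression Derivatives

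Suppose that $X_0$ has a density $f$. For $\Psi:\mathcal A\to\mathbb R$, put $m(x)=\mathbb E[\Psi(Y_0)\mid X_0=x]$ and $r=mf$. The derivatives $\partial^\gamma r$ are the estimands of [1].

Let $e_1,e_2,\dots$ be the Haar wavelet basis of $[0,1]^d$, scaled to have supremum norm one. Let $\mathcal H$ be a closed Hölder ball of order greater than $|\gamma|$. Let $\widehat r_n$ be a measurable minimizer over $u\in\mathcal H$ of
$$\sum_{j\ge1}2^{-j}\Big|\int ue_j-\widehat\mu_n(e_j\otimes\Psi)\Big|.$$

**Corollary 2.** *Assume (C.1)–(C.2) and $r\in\mathcal H$. Then $\|\partial^\gamma\widehat r_n-\partial^\gamma r\|_\infty\to0$ in probability, uniformly over admissible mechanisms.*

**Proof.** By Theorem 1 and dominated convergence, the criterion at $u=r$ tends to zero in mean. Hence $\sum_j2^{-j}|\int(\widehat r_n-r)e_j|\to0$ in mean. This expression defines a continuous metric on $\mathcal H$, which is compact in $C^{|\gamma|}$. It therefore induces the $C^{|\gamma|}$ topology on $\mathcal H$. $\square$

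If $f\in\mathcal H$ is bounded away from zero, the case $\Psi\equiv1$ and the quotient rule also give a uniformly consistent estimator of $\partial^\gamma m$.

## 5. Concluding Remarks

For a single finite-valued trajectory under Rubin's MAR and positivity, the type of mixing decides whether consistent estimation is possible. Arbitrarily slow absolute regularity suffices, whereas geometric decay of all correlations between past and future does not.

### Limitations

The estimator is not designed for computation, and no simulation study is reported. Theorem 2 shows that the assumptions are insufficient, without suggesting that its mechanisms are common in practice. We do not claim that (C.2) is necessary. It remains open how fast the information between a block and its complement may grow before consistency is lost.

## 6. Proofs

We first record three facts for a fixed covariate value. They will be applied conditionally.

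**Lemma 1.** *Let $P,P'$ be laws on $\mathcal A^n$, and let $Z$ be generated from $Y\sim P$ by a mechanism satisfying (M.1).*

*(i) The record has law $\kappa(z)P(z)$, and the law of $Y$ given $Z$ is $P(\cdot\mid Z)$.*

*(ii) $\mathbb E_P[P'(Z)/P(Z)]\le1$.*

*(iii) For every event $E$ and constant $C$, $\mathbb P_P(E\cap\{P(Y)\le CP'(Y)\})\le C\,\mathbb P_{P'}(E)$.*

**Proof.** The joint law is $P(y)\kappa(z)\mathbb 1\{z\preceq y\}$, which gives (i) and (iii). Part (ii) follows from $\sum_z\kappa(z)P'(z)=1$. $\square$

We also use the elementary inequality
$$\mathbb E\big[\mathbb P(W\mid\mathcal F)/\mathbb P(W\mid\mathcal G)\big]\le1,\tag{3}$$
valid for finite-valued $W$ and $\mathcal F\subset\mathcal G$.

### 6.1. Proof of Proposition 1

(i) Let $W_i=(X_i,Y_i)$ take $b$ values. Let $G$ consist of the $g$ sites on each side of $I$, and let $\mathcal F$ be generated by the variables outside $I\cup G$. The joint law of $W_I$ and these variables is within $3\beta(g)$ of the product law. Hence $\mathbb P(W_I\mid\mathcal F)\le2\mathbb P(W_I)$ with probability at least $1-6\beta(g)$. Moreover,
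$$\mathbb P(W_I\mid W_{I^c})\le\frac{\mathbb P(W_I\mid\mathcal F)}{\mathbb P(W_G\mid\mathcal F)},\qquad\mathbb E\frac1{\mathbb P(W_G\mid\mathcal F)}\le b^{2g}.$$
Thus $\mathbb P(W_I\mid W_{I^c})/\mathbb P(W_I)$ is bounded in probability. For large $\ell$, $C_I$ determines $X_I$, so that
$$\frac{R_I(Y_I)}{P_I(Y_I)}=\frac{\mathbb P(W_I\mid W_{I^c})}{\mathbb P(W_I)}\cdot\frac{\mathbb P(X_I)}{\mathbb P(X_I\mid W_{I^c})}.$$
The last factor is controlled by (3).

(ii) Up to factors bounded above and below, $R_I(y)$ equals $\prod_{i=2}^\ell\Pi(X_i;y_{i-1},y_i)$. Quantizing the covariates changes this product by a factor $\exp\{O(\ell2^{-\epsilon\ell})\}$, where $\epsilon$ is the Hölder exponent. So $R_I(y)$ is within a constant factor of a function of $(C_I,y)$. It is therefore within a constant factor of $P_I(y)=\mathbb E[R_I(y)\mid C_I]$. $\square$

### 6.2. Proof of Theorem 1

If a fitted block model imputes incorrectly, revealing missing responses lowers its likelihood ratio against the truth on average. These decreases add up over the $J$ scales. Near-orthogonality of the Haar wavelets, combined with positivity, will limit their total to $O(\sqrt J)$.

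For each $\ell\in\mathcal L$, draw a kernel from $w_\ell$, using independent auxiliary randomness. Let $\mathbf Q$ denote this family. From now on, $Q_I$ refers to the drawn kernel of the corresponding length. Put
$$L_I=Q_I(Z_I)/R_I(Z_I).$$
All bounds in this subsection are uniform over admissible mechanisms.

**Lemma 2.** $\displaystyle\lim_{M\to\infty}\limsup_{n\to\infty}\max_{\ell\in\mathcal L}\mathrm{Av}_I\,\mathbb P(|\log L_I|>M)=0.$

**Proof.** We compare both $R_I(Z_I)$ and $Q_I(Z_I)$ with $P_I(Z_I)$.

*Step 1: the denominator.* Condition on $(X,Y_{I^c})$, and apply Lemma 1 to the laws $R_I$ and $P_I$ for $Y_I$. This gives $\mathbb E[P_I(Z_I)/R_I(Z_I)]\le1$ and
$$\mathbb P\big(R_I(Z_I)>C^2P_I(Z_I)\big)\le\mathbb P\big(R_I(Y_I)>CP_I(Y_I)\big)+1/C.$$
By (C.2), $\log\{R_I(Z_I)/P_I(Z_I)\}$ is bounded in probability.

*Step 2: a lower bound for the numerator.* The exponential weights satisfy
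$$\sum_Qw_\ell(Q)\Lambda_\ell(Q)\ge\max_{\mathcal Q_\ell}\Lambda_\ell-n^{-1/2}\log|\mathcal Q_\ell|.$$
By stationarity, the $P_I$ come from one kernel. Its average with the drawn kernel has log-likelihood at most $\max_{\mathcal Q_\ell}\Lambda_\ell+\log2$. Hence
$$\mathbb E\,\mathrm{Av}_I\log\{1+P_I(Z_I)/Q_I(Z_I)\}\le2\log2+o(1).$$
Markov's inequality now controls small values of $Q_I(Z_I)/P_I(Z_I)$.

*Step 3: an upper bound for the numerator.* For $I=[1,\ell]$, the ratio in (C.2) equals
$$\frac{R_I(Y_I)}{\mathbb P(Y_I\mid X,Y_{\le0})}\cdot\frac{\mathbb P(Y_I\mid X,Y_{\le0})}{\mathbb P(Y_I\mid X)}\cdot\frac{\mathbb P(Y_I\mid X)}{P_I(Y_I)}.$$
By (3), the reciprocal of each factor has mean at most one. Each factor is therefore bounded in probability. The reciprocal of the middle factor is a positive supermartingale in $\ell$, so it converges, and its limit must be positive almost surely. Thus the stationary sequence
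$$\sigma_t=\sup_{m\ge1}\frac{\mathbb P(Y_{t+1:t+m}\mid X,Y_{\le t})}{\mathbb P(Y_{t+1:t+m}\mid X)}$$
is almost surely finite.

Call $I=(t,t+\ell]$ *good* if $\sigma_t$, $\sigma_{t+\ell}$ and $\mathbb P(Y_I\mid X)/P_I(Y_I)$ are all at most $C$. Given $\varepsilon>0$, choose $C\ge1$ so that every interval is good with probability at least $1-\varepsilon$.

Fix a residue class of $t$ modulo $\ell$. It gives $b\ge n/\ell-2$ disjoint intervals in $[1,n]$. For a set $S$ of these intervals, cut $[1,n]$ at their endpoints. Given $(X,Y_{\le0})$, let $P^S$ be the law on $\mathcal A^n$ under which the pieces are independent and:

- each $I\in S$ has law $P_I$;
- the piece before the first cut has its law given $(X,Y_{\le0})$;
- every other piece has its law given $X$.

If all members of $S$ are good, the chain rule gives
$$\mathbb P(Y_{1:n}\mid X,Y_{\le0})\le C^{3|S|}P^S(Y_{1:n}).$$
For a fixed $Q\in\mathcal Q_\ell$, Lemma 1(ii) shows that $\prod_{I\in S}Q_I(Z_I)/P_I(Z_I)$ has mean at most one under $P^S$. By Lemma 1(iii), the probability that every $I\in S$ is good and satisfies $Q_I(Z_I)>e^MP_I(Z_I)$ is at most $(C^3e^{-M})^{|S|}$.

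For large $M$, a union bound over $Q$ and over $|S|\ge\varepsilon b$ gives at most $|\mathcal Q_\ell|\,2^b(C^3e^{-M})^{\varepsilon b}$, which tends to zero. Averaging over residue classes, the drawn kernel satisfies
$$\mathrm{Av}_I\,\mathbb P\big(Q_I(Z_I)>e^MP_I(Z_I)\big)\le2\varepsilon+o(1).\qquad\square$$

Let $Z^i$ be the record obtained from $Z$ by revealing all responses in $B_i$.

**Lemma 3.** *For large $n$, every $i$ and every measurable $F\ge0$,*
$$\mathbb EF(X,Y,Z^i,\mathbf Q)\le2\pi_0^{-k}\,\mathbb EF(X,Y,Z,\mathbf Q).$$

**Proof.** Changing the record on $B_i$ affects at most $\ell+k$ terms of the average $\Lambda_\ell$, each by at most $\log(2a^\ell)$. For large $n$, it therefore changes the probability of each value of $\mathbf Q$ by a factor of at most two.

Now fix $(X,Y)$ and a record $z'$ with no star in $B_i$. By (1), the records $z$ with $z^i=z'$ have total probability at most
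$$\{1+(1-\pi_0)/\pi_0\}^k\kappa(z')=\pi_0^{-k}\kappa(z').\qquad\square$$

**Lemma 4.** *Let $v(L)=L/(1+L)$. For $L>0$ and laws $r,q$ on a finite set,*
$$v(L)-\sum_{s:\,r(s)>0}r(s)\,v\Big(\frac{Lq(s)}{r(s)}\Big)\ge\frac{L^2}{(1+L)^3}\|r-q\|_1^2.$$

**Proof.** Use the identity
$$v(L)-v(Lu)=\frac{L(1-u)}{(1+L)^2}+\frac{L^2(1-u)^2}{(1+L)^2(1+Lu)}.$$
It shows that the left-hand side equals $L^2(1+L)^{-2}\sum(r-q)^2/(r+Lq)$, where the sum runs over the points with $r+q>0$. The points with $r=0$ are supplied by the linear term. Since $\sum(r+Lq)=1+L$, the Cauchy–Schwarz inequality finishes the proof. $\square$

**Completion of the proof.** Put $V_\ell(t)=v(L_I)$ if $I=[t,t+\ell-1]\subset[1,n]$, and $V_\ell(t)=0$ otherwise. Define
$$A(i)=\sum_{\ell\in\mathcal L}\frac1\ell\sum_{t=i-\ell+1}^{i}\{V_\ell(t)-V_\ell(t+\ell)\}.$$
Let $b_\ell(\omega)=\ell^{-1}\sum_{t=0}^{\ell-1}e^{\mathrm it\omega}$. The Haar filter applied to $V_\ell$ has squared Fourier modulus
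$$|b_\ell|^2|1-e^{\mathrm i\ell\omega}|^2=4(|b_\ell|^2-|b_{2\ell}|^2).$$
These quantities sum to at most $4$ over $\mathcal L$. The Cauchy–Schwarz inequality and Parseval's identity give
$$\sum_iA(i)^2\le4\sum_\ell\sum_tV_\ell(t)^2\le4Jn.$$

Let $A'(i)$ and $L_I^i$ be the values of $A(i)$ and $L_I$ when $Z$ is replaced by $Z^i$ and $\mathbf Q$ is kept fixed. By Lemma 3,
$$\frac1n\sum_i\mathbb E\{A(i)-A'(i)\}\le2(1+2\pi_0^{-k})\sqrt J.\tag{4}$$
The ratio $L_I$ changes only if $I$ meets $B_i$. At each scale, at most $2k$ intervals meet $B_i$ without containing it. Hence
$$A(i)-A'(i)\ge\sum_{\ell\in\mathcal L}\frac1\ell\sum_{I\supset B_i}\{v(L_I)-v(L_I^i)\}-2k.\tag{5}$$

For $I\supset B_i$, let $r_{I,i}$ and $q_{I,i}$ be the $B_i$-marginals of $R_I(\cdot\mid Z_I)$ and $Q_I(\cdot\mid Z_I)$. Then
$$L_I^i=L_I\,q_{I,i}(Y_{B_i})/r_{I,i}(Y_{B_i}).$$
By Lemma 1(i), $r_{I,i}$ is the law of $Y_{B_i}$ given $(X,Y_{I^c},Z,\mathbf Q)$. Combining Lemma 4 with (4) and (5) yields
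$$\frac1{nJ}\sum_i\sum_{\ell\in\mathcal L}\frac1\ell\sum_{I\supset B_i}\mathbb E\Big[\frac{L_I^2}{(1+L_I)^3}\|r_{I,i}-q_{I,i}\|_1^2\Big]=O(J^{-1/2}).$$

On $\{|\log L_I|\le M\}$, the weight is at least $e^{-2M}/8$. By Lemma 2, the same average of $\mathbb E\|r_{I,i}-q_{I,i}\|_1$ therefore tends to zero. Conditioning on $(X,Z,\mathbf Q)$ and applying Jensen's inequality, we may replace $r_{I,i}$ by $\mathbb P(Y_{B_i}=\cdot\mid X,Z)$.

Apart from $o(n)$ indices near the ends, each $B_i$ lies in $\ell-k+1\sim\ell$ intervals of length $\ell$. Convexity of the norm now gives (2).

Finally, (2) shows that $\widehat\mu_n(\varphi)$ is within $o(1)$ in $L^1$ of $\mathbb E[n^{-1}\sum_i\varphi(X_{B_i},Y_{B_i})\mid X,Z]$. This converges to $\mu(\varphi)$ by the mean ergodic theorem and Jensen's inequality. $\square$

### 6.3. A Finite Block Construction

Put $\Delta=(1-\pi_0)/80$. For a vector $p\in\mathbb R^N$, let $\langle p\rangle$ be the average of its coordinates. The next lemma shows that arbitrarily small unknown biases can exactly imitate a fixed change in the mean.

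**Lemma 5.** *Let $0<\eta\le\Delta/2$. For all sufficiently large $N$ and every $p\in[-\frac18,\frac18]^N$, the following holds. For $\theta\in\{\pm1\}^N$, let $P_\theta$ be the law of independent signs with means $p_i+\eta\theta_i$. There are admissible mechanisms $\kappa_\theta$ and $\kappa$, and a law $Q$ of full support on $\{\pm1\}^N$, such that*
$$2^{-N}\sum_\theta\kappa_\theta(z)P_\theta(z)=\kappa(z)Q(z)\quad\text{for all }z,\qquad\mathbb E_Q\langle Y\rangle\ge\langle p\rangle+\Delta/2.$$

**Proof.** All limits are as $N\to\infty$, uniformly in $p$.

*Step 1: an auxiliary model.* Let $c$ and $\theta$ be independent and uniform on $\{\pm1\}^N$. Draw independent signs with means $p_i+\Delta+c_i/2$, and call their law $q_c$. Record site $i$ if $c_i=-1$. If $c_i=1$, erase it independently with probability
$$\epsilon(\theta_i)=\frac{4(\Delta-\eta\theta_i)}{1+2(\Delta-\eta\theta_i)}\le6\Delta.$$
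Let $\lambda_{\theta,c}(z)$ be the probability of the pattern of $z$, and put $\lambda_c=\mathbb E_\theta\lambda_{\theta,c}$.

Given $\theta$, a recorded sign has mean
$$p_i+\Delta-\frac{\epsilon(\theta_i)}{2\{2-\epsilon(\theta_i)\}}=p_i+\eta\theta_i.$$
Consequently,
$$\mathbb E_c[\lambda_{\theta,c}(z)q_c(z)]=\bar\lambda_\theta(z)P_\theta(z),\qquad\mathbb E_c[\lambda_c(z)q_c(z)]=\bar\lambda(z)\bar P(z),\tag{6}$$
where $\bar\lambda_\theta$ and $\bar\lambda$ are laws of patterns and $\bar P$ is a product law.

Define
$$G=\mathbb E\log\frac{q_c(Z)}{\bar P(Z)},\qquad G'=\mathbb E\log\frac{q_c(Z)}{P_\theta(Z)}\ge0.$$
Each site is recorded with probability at least $1/2$, so Pinsker's inequality gives $G-G'\ge N\eta^2/4$. Put $u=N\eta^2/16$ and $M=\lceil e^{(G+G')/2}\rceil$. Also put
$$H(c,z)=\frac1N\sum_{i:\,z_i\ne*}\frac{z_i}{\pi(c_i)},$$
where $\pi(c_i)\ge1/2$ is the recording probability under $\lambda_c$. By Chebyshev's inequality, with probability $1-o(1)$,
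$$q_c(Z)\le Me^{-u}P_\theta(Z),\qquad q_c(Z)\ge Me^u\bar P(Z),\qquad H(c,Z)\ge\langle p\rangle+\tfrac45\Delta.\tag{7}$$
Let $\mathcal E$ be the set of pairs $(c,z)$ satisfying the last two inequalities.

*Step 2: a random code.* Draw $c^1,\dots,c^M$ independently and uniformly. Define
$$\nu_\theta(z)=\frac1M\sum_m\lambda_{\theta,c^m}(z)\min\{q_{c^m}(z),\,Me^{-u}P_\theta(z)\},$$
$$\zeta(c,y)=\sum_{z\preceq y}\lambda_c(z)\mathbb 1_{\mathcal E}(c,z),\qquad\tau=e^{-N\Delta^2/50}.$$
We claim that some code has the following three properties.

(a) The inequalities (7) hold with probability $1-o(1)$ when $c=c^m$ with $m$ uniform.

(b) $\sum_{z\preceq y}\nu_\theta(z)/P_\theta(z)\le1+1/N$ for all $\theta$ and $y$.

(c) $\sum_m\zeta(c^m,y)\le2e^{-u}+N\tau$ whenever $\langle y\rangle\le\langle p\rangle+\frac35\Delta$.

Property (a) holds with probability tending to one by Markov's inequality.

By (6), the sum in (b) is an average of $M$ independent variables in $[0,Me^{-u}]$ with mean at most one. Chernoff's bound and a union bound show that (b) fails with probability at most $4^N\exp\{-e^u/(3N^2)\}$.

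For $y$ as in (c), Hoeffding's inequality applied to $H$ gives $\zeta(c,y)\le\tau$ for every $c$. The second identity in (6) and the second inequality in (7) give $\mathbb E_c\zeta(c,y)\le e^{-u}/M$. Hence
$$\mathbb E\exp\Big\{\sum_m\zeta(c^m,y)/\tau\Big\}\le\exp(2e^{-u}/\tau),$$
and (c) fails with probability at most $2^Ne^{-N}$. This proves the claim. Fix such a code.

*Step 3: the mechanisms.* For records containing a star, put
$$\kappa_\theta(z)=\frac N{N+1}\,\frac{\nu_\theta(z)}{P_\theta(z)}.$$
Give the remaining mass to the complete records. By (b), this defines a mechanism satisfying (M.1), and each complete record receives at least the displayed value.

Replacing a star by a letter multiplies each nonzero summand of $\nu_\theta$ by at least
$$\frac{1-6\Delta}{6\Delta}\cdot\frac18\ge\frac{\pi_0}{1-\pi_0}.$$
Thus the function $\kappa_\theta P_\theta$ satisfies (1). So does $\kappa_\theta$, because $P_\theta(z')\le P_\theta(z)$.

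The law $\nu=\mathbb E_\theta[\kappa_\theta P_\theta]$ also satisfies (1), and it charges every complete record. Following [6,7], let $Q$ maximize $\sum_z\nu(z)\log Q(z)$. Then $Q$ has full support, and the first-order conditions read
$$\sum_{z\preceq y}\nu(z)/Q(z)=1\quad\text{for every }y.$$
Therefore $\kappa=\nu/Q$ is admissible, and $\kappa Q=\nu$.

*Step 4: the mean of $Q$.* Draw $m$ uniformly, then $Z\sim\lambda_{c^m}q_{c^m}$, and then $Y^*\sim Q(\cdot\mid Z)$. Both $\nu$ and the law of $Z$ dominate $\frac N{N+1}\mathbb E_\theta\nu_\theta$, which has mass $1-o(1)$ by (a). They are therefore within $o(1)$ in total variation. The same holds for $Q$ and the law of $Y^*$.

Apply Lemma 1(ii) with $P=Q$ and $P'=M^{-1}\sum_mq_{c^m}$. Together with (a), it shows that the event
$$E=\{(c^m,Z)\in\mathcal E\}\cap\{q_{c^m}(Z)\le MN\,Q(Z)\}$$
has probability $1-o(1)$. For each $y$,
$$\mathbb P(E,\,Y^*=y)\le N\,Q(y)\sum_m\zeta(c^m,y).$$
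Summing over the words in (c) gives $\mathbb P(\langle Y^*\rangle\le\langle p\rangle+\frac35\Delta)=o(1)$. The bound on the mean follows. $\square$

### 6.4. Proof of Theorem 2

Finitely dependent processes with the prescribed covariates belong to the class in both cases. We may therefore assume that
$$\mathbb P(|T_n-\mathbb EY_0|>\varepsilon_0)\to0\tag{8}$$
for every such process and every sequence of admissible mechanisms. We construct a process with mean zero on which $T_n$ fails.

#### 6.4.1. The Process

We shall choose increasing integers $n_j$ and $K_j$, with $n_0=K_0=1$. Put
$$\eta_j=\frac{2^{-j}\Delta}{n_{j-1}+K_{j-1}},\qquad\text{so that}\qquad\sum_{j\ge1}\eta_j\le\frac1{160}.$$
Let $h_j^\pm:\{\pm1\}^{K_j}\to\{\pm1\}$ be tables whose entries are independent fair signs.

In case (i), code the covariates as signs, put $\xi_i=X_i$, and define
$$\theta_{j,i}^\pm=X_{i\pm K_j}\,h_j^\pm(X_i,X_{i\pm1},\dots,X_{i\pm(K_j-1)}).$$
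In case (ii), code the binary digits of $X_i$ as signs, and let $\xi_i$ be the first digit. Let $\theta_{j,i}^\pm$ be digit number $K_j+1$, multiplied by $h_j^\pm$ of the first $K_j$ digits.

Given $X$ and the tables, let the $Y_i$ be independent signs with means
$$p_i=\sum_{j\ge1}\eta_j(\theta_{j,i}^++\theta_{j,i}^-).$$
Write $p_i^{(j)}$ for the sum of the first $j$ levels. For fixed tables, the process is stationary and $\mathbb Ep_0^{(j)}=\mathbb EY_0=0$. In case (ii), the pairs $(X_i,Y_i)$ are independent.

#### 6.4.2. Choice of $n_j$ and $K_j$

Suppose that the parameters of the first $j-1$ levels are fixed. Take $N=2^{s-1}$ large enough for Lemma 5 with $\eta=\eta_j$.

Say that $t$ is *marked* if $(\xi_t,\dots,\xi_{t+s-1})=(1,-1,\dots,-1)$. Call $[t,t+N-1]$ a *block* if $t$ is its only marked point. Blocks are disjoint. Two occurrences of the marking word cannot overlap, so a block starts at a given point with probability at least $2^{-s}-N2^{-2s}=1/(4N)$.

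For each of the finitely many values of the earlier tables, define a *comparison process* as follows. Given $X$, the responses on each block have the law $Q$ that Lemma 5 assigns to the vector $p^{(j-1)}$ on that block. Other responses have means $p_i^{(j-1)}$. Different blocks and other sites are conditionally independent. This process is stationary and finitely dependent, and its mean is at least $\Delta/8>2\varepsilon_0$.

Put $m=N+s+K_{j-1}$, and call a block *interior* if it starts in $[m,n-m]$. The interior blocks and their vectors $p^{(j-1)}$ are determined by $X_{1:n}$. Apply the mechanism $\kappa$ of Lemma 5 independently to these blocks, and record all other responses. This mechanism is admissible. By (8), $\mathbb P(T_n\le\varepsilon_0)\to0$ for each comparison process.

Now take $K_j=\lceil3\log_2n\rceil$, and consider the process with means $p^{(j)}$. On each interior block, apply $\kappa_\theta$. Use $\theta=(\theta_{j,i}^+)_i$ if the block starts in the first half of the sample, and $\theta=(\theta_{j,i}^-)_i$ otherwise. Record all other responses. For large $n$, the signs used are functions of $X_{1:n}$, so this mechanism is admissible for every value of the tables.

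With probability at least $1-1/n$, the $n$ words looked up in each level-$j$ table are distinct. Condition on such an $X$, and average over these two tables. The signs $\theta_{j,i}^\pm$, $1\le i\le n$, are then independent and fair. Averaging out the unused signs leaves the law $P_\theta$ on each interior block.

By Lemma 5, the record now has exactly the comparison law, except on the non-interior blocks meeting $[1,n]$. Under both laws, that part of the record is independent of the rest. The number of these blocks is bounded in $n$, and the finitely many laws $Q$ have full support. The averaged law is therefore at most $C_j$ times the comparison law, with $C_j$ independent of $n$.

We may thus choose $n_j=n$ so large that $n_j>n_{j-1}$, $K_j>K_{j-1}$, and
$$\mathbb E_h\mathbb P(T_{n_j}\le\varepsilon_0)\le2^{-j}$$
for the means $p^{(j)}$, where $\mathbb E_h$ averages over the tables. The later levels change the law of the first $n_j$ observations by at most $n_j\sum_{l>j}\eta_l\le2^{-j}$ in total variation.

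These bounds are summable. For almost every family of tables, the full process therefore satisfies $\mathbb P(T_{n_j}>\varepsilon_0)\to1$, although $\mathbb EY_0=0$. At other sample sizes, record everything. This proves (ii). For (i), it remains to verify the mixing rate.

#### 6.4.3. Geometric $\rho$-Mixing

Fix $g\ge2$. Call $\theta_{j,i}^+$ a *left crossing term* if $-K_j<i\le0$. Call $\theta_{j,i}^-$ a *right crossing term* if $g<i\le g+K_j$. The *word* of a term is the argument of its table.

The word of a left term is split by the cut after $0$, and that of a right term by the cut after $g$. The *depth* of the term is the length of the shorter part. Each level has at most four crossing terms of each depth.

A left term is *long* if it involves some $X_t$ with $t>g/2$. A right term is *long* if it involves some $X_t$ with $t\le g/2$.

For a finite set $S$ of crossing terms, let $\theta_S$ be their product and $\eta_S$ the product of their coefficients. Define
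$$\|\theta_S\|=\sup\big|\mathbb E[\theta_S\,F(X_{\le0})\,F'(X_{>g})]\big|,$$
where the supremum is over $F,F'$ of unit $L^2$ norm. Put
$$\Gamma_g=\sum_{S\text{ containing a long term}}2^{|S|}\eta_S\|\theta_S\|.$$

*Step 1: $\Gamma_g$ decays geometrically.* Choose a term of $S$ of maximal depth $D$, and let $K\ge2D$ be the length of its word. Split $X=(U,V)$ at its cut, and let $(U',V')$ be an independent copy. The operator norm is bounded by the Schatten 4-norm, so
$$\|\theta_S\|^4\le\mathbb E[\theta_S(U,V)\,\theta_S(U',V)\,\theta_S(U,V')\,\theta_S(U',V')].$$
The average of this product over the tables vanishes unless the chosen word, read at $(U,V)$, equals another of the at most $4K$ words looked up in the same table. Two of these coincidences have probability at most $2^{-D}$. Each of the others has probability $2^{-K}$, since every successive letter comparison involves a new fair sign. Hence
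$$\mathbb E_h\|\theta_S\|^4\le2\cdot2^{-D}+4K2^{-K}\le7\cdot2^{-D}.$$

Next, choose a long term of $S$. Its word, of length $K'$, contains $b\ge g/2-1$ positions of $[1,g]$. The Hilbert–Schmidt bound gives $\|\theta_S\|^2\le\mathbb E[\theta_S(X)\theta_S(X')]$, where $X'$ is $X$ with $X_{1:g}$ resampled. The same coincidence argument yields
$$\mathbb E_h\|\theta_S\|^2\le2^{-b}+2K'2^{-K'}\le6\cdot2^{-g/4}.$$

The geometric mean of the two resulting bounds is $\mathbb E_h\|\theta_S\|\le3\cdot2^{-D/8-g/16}$. The sets of maximal depth at most $D$ have total weight
$$\sum2^{|S|}\eta_S\le\prod_j(1+2\eta_j)^{4(D+1)}\le e^{(D+1)/20}.$$
Since $1/20<(\log2)/8$, summing over $D$ gives $\mathbb E_h\Gamma_g=O(2^{-g/16})$. Thus $\Gamma_g=O(2^{-g/17})$ for almost every family of tables.

*Step 2: comparison of one-sided laws.* Keep only finitely many levels for the moment. Let $\mathbb P^0$ be the law of $(X_i,Y_i)_{i\le0}$ with the left crossing terms deleted, and let $p_i^0$ be the corresponding means. We claim that $\mathbb P^0\le2\mathbb P$ on this half-line.

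The probability of a finite response word given $X_{\le0}$ is
$$\mathbb E\Big[\prod_i\frac{1+y_ip_i}2\;\Big|\;X_{\le0}\Big].$$
Let $j$ be the highest level. Integrate out $X_t$ for $t=K_j,K_j-1,\dots,K_{j-1}+1$, in that order. At each stage, $X_t$ occurs only as the sign multiplying one level-$j$ term, so the integration deletes that term exactly.

At most $K_{j-1}$ crossing terms of level $j$ remain. Deleting each changes the product by a factor of at most $1+2\eta_j$. Repeating this down the levels gives a total factor of at most $\exp(2\sum_j\eta_jK_{j-1})\le2$. The same argument applies to the right half-line.

*Step 3: correlations.* Let $f$ and $f'$ be centered functions of unit variance, depending on finitely many coordinates in $(-\infty,0]$ and $(g,\infty)$, respectively. Expanding the product law of the responses gives
$$\mathbb E[f\mid X]=\sum_S\eta_S\theta_SF_S(X_{\le0}),\qquad F_S=\mathbb E^0\Big[f\prod_i\frac{Y_i}{1+Y_ip_i^0}\;\Big|\;X_{\le0}\Big].$$
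Here $S$ runs over sets of left crossing terms at distinct sites, and the product is over those sites. By Step 2, $\|F_S\|_2\le2\cdot2^{|S|}$. There is an analogous expansion for $f'$.

Let $f_0$ and $f_0'$ be the parts of these expansions without long terms. They depend on disjoint sets of covariates, so they are independent. Since $f$ and $f'$ are centered, $|\mathbb Ef_0|$ and $|\mathbb Ef_0'|$ are at most $2\Gamma_g$. Since $f$ and $f'$ are independent given $X$,
$$|\mathbb Eff'-\mathbb Ef_0\,\mathbb Ef_0'|\le4\Gamma_g.$$
Hence $|\mathbb Eff'|\le4\Gamma_g+4\Gamma_g^2$.

This bound does not depend on the number of levels kept. Finite-dimensional laws converge as that number grows, and functions of finitely many coordinates are dense in $L^2$. Therefore $\rho(g)\le4\Gamma_g+4\Gamma_g^2=O(2^{-g/17})$ for almost every family of tables. Any family for which the conclusion of Section 6.4.2 also holds proves (i). $\square$

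Corollary 1 follows from Proposition 1(i), Theorem 1, Theorem 2(i), and the implications recalled in Section 2.1.
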